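# Few-Level Patrols: Tight Regret Bounds for Green Security Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangers who protect wildlife and forests need plans that are easy to follow, so the time spent at each of $N$ targets is restricted to a short menu of $J$ effort levels. The LIZARD algorithm of Xu et al. (2021) either fixes this menu, with regret linear in the horizon $T$, or lets it grow without bound. We determine how far this can be improved when each day's plan must keep to $J$ levels but the levels may be learned. For every fixed $J$ and $\log^3N\le T\le N^{3-\Omega(1)}$, the minimax regret against the best $J$-level plan is
$$\Theta\big(NT^{2/3}/\sqrt{\log N}\big).$$
Learning even one common shift length is thus almost as costly as solving $N$ separate Lipschitz bandits. Yet the regret per target falls as the park grows, with no similarity between targets. A second lower bound shows that the regret remains $N^{1-o(1)}T^{2/3}$ for every menu size up to $T^{1/3}$.

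## 1 Introduction

Protected areas rely on a small number of rangers to find snares and illegal logging. Xu et al. (2021) model this task as a bandit problem. Each day, a defender divides an effort budget among $N$ targets and sees where attacks were detected. Since people must carry out the plan, they allow only $J$ levels of effort.

However, their guarantees do not say how to choose those levels. With grid gap $\Delta$ and Lipschitz constant $L$, LIZARD has regret
$$O\big(NL\Delta T+\sqrt{N^3\Delta^{-1}T\log T}+N^2L\Delta^{-1}\big).$$
Their adaptive version removes the linear term by refining the grid repeatedly, which they note is less practical in the field.

A park has a third option: it can keep only $J$ shift lengths on any day and revise them as it learns. One might expect this to be cheap, since there are $J$ numbers to tune and up to $N$ observations per day. In this paper, we find its cost. Concretely, we prove (i) a lower bound of order $NT^{2/3}/\sqrt{\log N}$ for every fixed $J$, including $J=1$; (ii) a matching upper bound, through a new algorithm, LEMUR; and (iii) a lower bound of $NT^{2/3}e^{-3\sqrt{\log N}}$ that holds uniformly for $J\le T^{1/3}$.

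## 2 Background

A single Lipschitz bandit has minimax regret of order $T^{2/3}$, up to logarithms (Kleinberg 2004). Xu et al. (2021) and Zuo and Joe-Wong (2021) reach this exponent for budgeted allocation, and Banerjee et al. (2022) extend the model to a continuum of locations. Lower bounds that are linear in $N$ usually place independent hard problems side by side (Bachoc et al. 2025; Chakraborty et al. 2026). This does not give $NT^{2/3}$ when the targets share a menu. Short menus of treatments and prices have been studied offline (Zhang and Misra 2022; Jin and Li 2026).

The best earlier guarantee we know for our problem comes from online stochastic mirror descent (OSMD). Consider any set of actions in $\{0,1\}^d$, each with $m$ ones, with coordinate rewards in $[0,1]$ and semi-bandit feedback. Audibert, Bubeck, and Lugosi (2014) show that OSMD has expected regret at most
$$2\sqrt{2mdn}\tag{1}$$
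in $n$ rounds. Applied to all $J$-level plans on a grid of gap about $T^{-1/3}$, this gives $O(NT^{2/3})$ for every $J$.

Our main tools come from the estimation of nonsmooth functionals. Moment matching and polynomial approximation were developed for that purpose by Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Closest to our setting, Vinayak et al. (2019) estimate the distribution of the biases of $N$ coins, each tossed $n$ times, with error $\Theta(1/\sqrt{n\log N})$ over a range of $n$. We also borrow successive elimination (Even-Dar, Mannor, and Mansour 2006), multilevel sampling (Giles 2008), truncated means (Bubeck, Cesa-Bianchi, and Lugosi 2013), and planted parities (Feldman, Perkins, and Vempala 2015).

## 3 Problem Description

There are $N$ targets and a budget $B\in[0,N]$. A *menu* is a set $\Psi\subset(0,1]$ of at most $J$ levels. A *plan* on $\Psi$ is a vector $\vec\beta\in(\Psi\cup\{0\})^N$ with $\sum_i\beta_i\le B$. In each round, a *$J$-level policy* chooses a menu and a plan on it. It then observes independent Bernoulli rewards with means $\mu_i(\beta_i)$.

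Let $V(\Psi)$ be the largest expected reward of a plan on $\Psi$, and let $\mathrm{OPT}_J=\sup_\Psi V(\Psi)$. We study
$$\mathrm{Reg}_J(T)=T\cdot\mathrm{OPT}_J-\mathbb E\sum_{t=1}^T\mu(\vec\beta^{(t)}).$$
Regret against the unrestricted optimum equals $T(\mathrm{OPT}-\mathrm{OPT}_J)+\mathrm{Reg}_J(T)$. Every $J$-level policy pays the first term, so $\mathrm{Reg}_J$ is exactly the part that a better algorithm can reduce.

### 3.1 Domain Characteristics

**Decomposability.** The expected reward is $\mu(\vec\beta)=\sum_i\mu_i(\beta_i)$.

**Lipschitz-continuity.** Each $\mu_i:[0,1]\to[0,1]$ is 1-Lipschitz. We assume no similarity between targets, which corresponds to well-separated features in the model of Xu et al.

**Monotonicity.** Each $\mu_i$ is nondecreasing and $\mu_i(0)=0$. In particular, $\mu_i(x)\le x$.

**Short horizons.** Logarithms are natural. Throughout, we fix $a\in(0,1)$ and assume
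$$\log N\le T^{1/3}\le N^{1-a}.\tag{2}$$

### 3.2 Domain Challenges

All our hard instances have the following form. Let $B=N/4$. For an integer $K\ge1$, split $(1/2,1)$ into equal open intervals $I_1,\dots,I_K$. Let $\phi_k$ be the symmetric tent of height 1 supported on $I_k$. With $M=1/(8K)$, the function $M\phi_k$ is $\frac12$-Lipschitz.

We take $\mu_i(x)=x/2+f_i(x)$, where $f_i$ is $\frac12$-Lipschitz and $f_i(0)=0$. Such curves satisfy all our assumptions. At least $3N/4$ targets are *fillers*, with $f_i=0$. Every plan obeys
$$\mu(\vec\beta)\le B/2+\sum_if_i(\beta_i).\tag{3}$$
If the menu has a level above $1/2$, then any assignment of its levels to the non-fillers extends to a plan attaining (3) within $1/2$. Indeed, the non-fillers use at most $B$, and we can give that level to fillers until less than one unit of budget remains.

**Example 1.** Fix a menu $\Psi$ and let $K=J+1$, so that some $I_k$ misses $\Psi$. Put $f_i=M\phi_k$ on $\lfloor N/4\rfloor$ targets. Then $V(\Psi)\le B/2$, whereas $\mathrm{OPT}_1\ge B/2+M\lfloor N/4\rfloor-1/2$. For $N\gg J$, any fixed menu therefore loses $\Omega(NT/J)$, even to a plan with one level.

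The menu must thus be learned. The usual constructions do not reveal how hard this is. If each target has its own hidden peak, a short menu cannot collect the peaks. If the targets share a peak, averaging over them exposes it quickly.

## 4 LEMUR Online Learning Algorithm

We present LEMUR (Level Elimination by MUltiscale Reconstruction). It estimates the value of a menu more accurately than it estimates any individual reward curve.

Let $\ell=4^S$ be the largest power of four with $e^{24J\ell}\le N^{a/8}$, so that $\ell=\Theta(\log N)$ and $\ell\le T^{1/3}$. Let $\epsilon_*$ be the largest power of two not exceeding $T^{-1/3}\ell^{-1/2}$. Candidate menus are $J$-tuples from the grid $\{\epsilon_*,2\epsilon_*,\dots,1\}$. A menu is *active* until it is eliminated, and a level is active if it belongs to an active menu. We assume $B\ge1$, since otherwise every policy has regret at most $T\le N^{1-a}T^{2/3}$.

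### 4.1 Sampling within a Menu

A level under test occupies one of the $J$ slots, so we test it inside a good menu. A *session* $(y,E,n)$ collects $n$ fresh samples at an active level $y$ from every target in a set $E$.

- If $|E|\le B$, choose an active menu $\Psi\ni y$. For $n$ rounds, give effort $y$ to $E$, and run OSMD on the other targets with menu $\Psi$ and budget $B-|E|$.
- If $|E|>B$, split $E$ into $\lceil |E|/\lfloor B\rfloor\rceil$ groups of size at most $B$. Patrol each group alone, at level $y$, for $n$ rounds.

### 4.2 Sampling across Scales

A phase has an accuracy $\epsilon\le1/\ell$, which is a power of two. For $s=0,\dots,S$, set
$$h_s=4^{S-s}\epsilon,\qquad D_s=4^{S-s}2^{\min(s,S-s)},\qquad b_s=\lceil32^{-s}h_0^{-2}\rceil.$$
Note that $h_0=\ell\epsilon\le1$ and $D_s\le\min(\ell2^{-s},8^{S-s})$.

Partition $(0,1]$ into half-open cells of length $h_s$. For an active level $x$, let $\pi_s(x)$ be the smallest active level in its cell. The range $A_s$ of $\pi_s$ has at most $1/h_s$ elements, and $\pi_{s-1}\circ\pi_s=\pi_{s-1}$.

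Let $\Gamma=5\log N$, and let $R$ be the least integer with $4^R\ge\Gamma/h_0^2$. Draw independent uniform marks $U_i\in[0,1]$ and define nested *panels*
$$E_r=\{i:U_i\le q_r\},\qquad q_r=\min\big(1,N^{a/2-1}4^{-r}\epsilon^{-2}\big),\qquad 0\le r\le R.$$
The phase runs two kinds of sessions.

- *Coarse:* $(y,E_r,4^r)$ for each $y\in A_0$ and each $r$.
- *Fine:* for each $s$ and $y\in A_s$, the session $(y,E_R,JD_sb_s)$ and, if $s\ge1$, a paired session $(\pi_{s-1}(y),E_R,JD_sb_s)$.

### 4.3 Menu Selection

Lemma 10 in the appendix turns these samples into estimates $\hat V(\Psi)$ with error at most $C_1\epsilon N$, where $C_1$ depends only on $J$.

> **Algorithm 1: LEMUR**
> 1. Make all candidate menus active.
> 2. For $\epsilon=1/\ell,\,1/(2\ell),\dots,\epsilon_*$, run a phase and compute $\hat V$ for the active menus. Eliminate those more than $2C_1\epsilon N$ below the largest estimate.
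> 3. Run OSMD on one surviving menu for the remaining rounds.

The algorithm stops at round $T$, even in the middle of a phase.

## 5 Regret Analysis

We first bound the regret from below for short menus (Sec. 5.1). We then show that LEMUR attains this bound (Sec. 5.2), and finally let the menu size grow (Sec. 5.3). The appendix contains complete proofs.

### 5.1 Fixed Number of Levels

**Theorem 2.** *There is a universal $c>0$ with the following property. Assume (2), $N\ge N_0(a)$, $B=N/4$, and $1\le J\le2\sqrt{\log N}$. Every $J$-level policy has an instance on which*
$$\mathrm{Reg}_J(T)\ge\frac{c\,NT^{2/3}}{J\sqrt{\log N}}.$$

*Proof sketch.* "Signal" targets have tents of random height in each interval. In one hidden interval, the heights have a larger mean positive part but the same first $\Theta(\log N)$ moments. Recognizing that interval takes about $T^{2/3}$ rounds with it on the menu. "Toll" targets make these rounds costly, because the policy does not yet know which of them to patrol there. A policy must either pay the toll in every interval or risk missing the hidden one.

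### 5.2 Matching the Lower Bound

**Theorem 3.** *Assume (2) and $N\ge N_0(J,a)$. For every budget and every instance, LEMUR is a $J$-level policy with*
$$\mathrm{Reg}_J(T)\le C(J,a)\,\frac{NT^{2/3}}{\sqrt{\log N}}.$$

*Proof sketch.* By duality, a menu's value is determined by sums over targets of a Lipschitz function of their rewards. We approximate this function by a polynomial in the increments of $\mu_i$ between scales. Only $1/(\epsilon\ell)$ levels need long sessions, of $n\approx1/(\epsilon^2\ell)$ rounds. Each costs $O(N\sqrt n)$, for a total of $N\epsilon^{-2}\ell^{-3/2}$. Balancing this against $NT\epsilon$ gives the rate.

**Corollary 4.** *For fixed $J\ge1$ and $B=N/4$, the minimax regret under (2) is $\Theta(NT^{2/3}/\sqrt{\log N})$ as $N\to\infty$.*

At $T=\log^3N$, this rate equals $N\sqrt T$, which is what (1) gives when the best menu is known. The upper limit in (2) cannot be substantially relaxed. For $J=1$, monotonicity leaves only the levels $\min(1,B/k)$ with $k\le N$. Then (1) gives $O(N^{3/2}\sqrt T)$, which is smaller once $T^{1/3}\gg N\log N$.

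### 5.3 Growing Number of Levels

Theorem 2 weakens as $J$ grows, and a long menu does let the policy test many levels at once. Nevertheless, no polynomial saving is possible.

**Theorem 5.** *Assume (2), $N\ge N_0(a)$, $B=N/4$, and $1\le J\le T^{1/3}$. Every $J$-level policy has an instance on which*
$$\mathrm{Reg}_J(T)\ge NT^{2/3}e^{-3\sqrt{\log N}}.$$

*Proof sketch.* Each target has tents at a sparse random set of levels. We plant a parity constraint on $d\approx\sqrt{\log_2N}$ groups of levels, which ensures that their union serves every target. A target gives evidence of the constraint only if the policy learns something about it in all $d$ groups. Within $T$ rounds this evidence is too weak, even when summed over all targets.

Together with (1), this places the minimax regret at $N^{1-o(1)}T^{2/3}$ for all $J\le T^{1/3}$. For larger $J$, a uniform grid already has total rounding error $O(NT^{2/3})$.

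## 6 Conclusion

The linear term in LIZARD's bound can be replaced by the loss of the best menu while keeping $J$ levels per day. For fixed $J$, the price is of order exactly $NT^{2/3}/\sqrt{\log N}$ in the range (2). For growing $J$, our bounds leave a gap of $e^{O(\sqrt{\log N})}$. Closing it, and incorporating feature similarity, are natural next steps.

## Ethics and Broader Impact

These are worst-case results, and real parks may be easier to learn. LEMUR serves to show that the lower bound is tight. Its constants are large, we make no claim about its running time, and it has not been tested on patrol data.

## A Proof of Theorem 2

Both lower bounds average the regret over random instances, and both generate observations from *coins*. Suppose $f_i=\sum_k\alpha_{ik}\phi_k$ with $|\alpha_{ik}|\le M$. Attach to each pair $(i,k)$ a sequence of independent $\pm1$ coins of mean $4\alpha_{ik}$. A patrol at $x\in I_k$ takes an unused coin $Z$ and reports 1 with probability $x/2+\phi_k(x)Z/4\in[0,1]$. This report has mean $\mu_i(x)$. All other observations have known means.

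We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate quoted there. They state it for $|\theta|$. By symmetry, the gap for $\theta^+=\max(\theta,0)$ is half as large.

**Lemma 6.** *There is $c_0>0$ such that, for each even $d\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $d$ and*
$$\delta:=\int\theta^+\,d\nu_1-\int\theta^+\,d\nu_0\ge c_0/d.$$

**Construction.** Let $d$ be the least even integer with $2^d\ge4N$, and set
$$n=\lfloor T^{2/3}\rfloor,\quad K=\lceil6\sqrt{n/d}\,\rceil,\quad\sigma=\frac1{48\sqrt n},\quad H=\frac1{8J},\quad m=\Big\lfloor\frac N{4(J+1)}\Big\rfloor.$$
For large $N$, (2) gives $n/d\ge\frac12\log N$. Hence $2J\le K\le7\sqrt{n/d}\le N$ and $\sigma\le M\le H/2$. Besides the fillers, there are $J+1$ groups of $m$ targets.

- In *anchor* group $j=1,\dots,J-1$, each $f_i$ is the tent of height $H$ on $(\frac{j-1}{2J},\frac j{2J})$.
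- *Signal* targets have $f_i=M\sum_k\theta_{ik}\phi_k$.
- *Toll* targets have $f_i=\sigma\sum_k\xi_{ik}\phi_k$.

Under the prior $\mathbb P_0$, all coefficients are independent, $\theta_{ik}\sim\nu_0$, and $\xi_{ik}$ is a uniform sign. The prior $\mathbb P_k$ is the same, except that $\theta_{ik}\sim\nu_1$ for this one $k$ and all signal targets $i$.

**Regret in one round.** Call $I_k$ *open* if the current menu meets it. Let $O_t$ index the open intervals in round $t$, and define
$$G_k=M\sum_{\text{signal }i}\theta_{ik}^++\sigma\sum_{\text{toll }i}\xi_{ik}^+,\qquad\tau_{kt}=\sigma\sum_{\text{toll }i}\big(\xi_{ik}^+-\xi_{ik}\phi_k(\beta_i^{(t)})\big)\ge0.$$
Note that $0\le G_k\le2mM\le mH$. Using the anchor peaks and the midpoint of one $I_k$ as a menu gives
$$\mathrm{OPT}_J\ge B/2-1/2+(J-1)mH+\max_kG_k.$$
In round $t$, the anchors contribute at most $mH\min(J-1,J-|O_t|)$ to the sum in (3). The other targets contribute at most $\sum_{k\in O_t}(G_k-\tau_{kt})$. Each open interval beyond the first thus adds at most $mH$ and removes $mH$. Taking an empty maximum to be zero, we obtain
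$$\mathrm{OPT}_J-\mu(\vec\beta^{(t)})\ge\Big(\max_kG_k-\max_{k\in O_t}G_k\Big)+\sum_{k\in O_t}\tau_{kt}-\frac12.\tag{4}$$
The first two terms on the right are nonnegative.

Let $\mathcal E_k$ be the event that $I_k$ is open in at least $n$ rounds. At its $s$-th opening, use the $s$-th coin of each pair $(i,k)$. Let $\mathcal G_k$ be generated by the first $n$ coins of each pair $(i,k)$, all coins of the other intervals, and the auxiliary randomness of the policy and the reports. Then $\mathcal E_k$ and the plans at the first $n$ openings are $\mathcal G_k$-measurable.

**Case 1: $\mathbb P_0(\mathcal E_k)\ge1/4$ for every $k$.** Fix $k$ and a toll target $i$, and let $u=\mathbb E_0[\xi_{ik}\mid\mathcal G_k]$. Then $\mathbb E_0|u|$ is the total variation distance between $n$ coins of mean $4\sigma$ and $n$ coins of mean $-4\sigma$. The KL divergence per coin is at most $4(4\sigma)^2$, so Pinsker's inequality gives $\mathbb E_0|u|\le4\sigma\sqrt{2n}\le1/8$.

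For any $\mathcal G_k$-measurable $w\in[0,1]$,
$$\mathbb E_0[\xi_{ik}^+-\xi_{ik}w\mid\mathcal G_k]=\frac{1+u}2-uw\ge\frac{1-|u|}2.$$
Apply this on $\mathcal E_k$ to the first $n$ openings, and sum over $i$ and $k$. By (4), the average regret under $\mathbb P_0$ is at least
$$Kmn\sigma\cdot\frac{1/4-1/8}2-\frac T2\ge\frac{mn}{128\sqrt d}-\frac T2.$$

**Case 2: $\mathbb P_0(\mathcal E_k)<1/4$ for some $k$.** Consider the first $n$ coins of a signal pair $(i,k)$. Under $\nu_b$, their density relative to the uniform law on $\{\pm1\}^n$ is
$$\int\prod_{s=1}^n(1+4M\theta z_s)\,d\nu_b=\sum_{A\subseteq[n]}(4M)^{|A|}\Big(\int\theta^{|A|}d\nu_b\Big)\prod_{s\in A}z_s.$$
The monomials are orthonormal, and the terms with $|A|\le d$ agree for $b=0,1$. Also $en(4M)^2/d\le1/4$. The squared $L_2$ distance between the two densities is therefore at most
$$4\sum_{r>d}\binom nr(4M)^{2r}\le4\sum_{r>d}4^{-r}=\tfrac43\,4^{-d}.$$
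The total variation distance is at most $2^{-d}$ per signal target, and at most $1/4$ for all of them together. The remaining variables generating $\mathcal G_k$ are independent of these and have the same law under both priors. Thus $\mathbb P_k(\mathcal E_k)\le1/2$.

Under $\mathbb P_k$, the mean of $G_k$ exceeds that of every other $G_{k'}$ by $mM\delta$. By Hoeffding's inequality, all $K$ sums are within $mM\delta/4$ of their means, except with probability at most $2Ke^{-m\delta^2/16}\le1/4$. With probability at least $1/4$, the first term in (4) is then at least $mM\delta/2$ in at least $T-n$ rounds. The average regret under $\mathbb P_k$ is at least
$$\frac{(T-n)mM\delta}8-\frac T2\ge\frac{c'\,mT}{\sqrt{nd}}-\frac T2$$
for a universal $c'>0$.

In both cases the leading term has order $NT^{2/3}/(J\sqrt{\log N})$. By (2), $T\le N^{1-a}T^{2/3}$ is negligible in comparison. ∎

## B Proof of Theorem 3

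In this section, $C$ denotes constants depending only on $J$ and $a$. For large $N$, (2) gives $1/\epsilon_*\le N-1$ and $R+1\le C\ell$. We first record three tools.

**Lemma 7.** *If all active menus have value at least $\mathrm{OPT}_J-\gamma$, then a session $(y,E,n)$ has conditional expected regret at most $n\gamma+3n|E|+CN\sqrt n$.*

*Proof.* Suppose $|E|\le B$. Take an optimal plan on the chosen menu $\Psi$ and remove $E$, losing at most $|E|$. Then drop targets until the effort is at most $B-|E|$. The dropped effort, and hence the dropped reward, is at most $|E|+1$, and it is zero if $E$ is empty. OSMD therefore has an action of value at least $V(\Psi)-3|E|$. Apply (1) with $m\le N$ and $d\le(J+1)N$.

If $|E|>B$, the session lasts at most $3n|E|/B$ rounds. Each costs at most $\mathrm{OPT}_J\le B$. ∎

**Lemma 8.** *Let $F:[-1,1]^p\to\mathbb R$ be $L_v$-Lipschitz in coordinate $v$, and let $D_v\ge1$ be integers. There is a polynomial $P$, of degree at most $D_v$ in coordinate $v$, with $\|P-F\|_\infty\le C\sum_vL_v/D_v$. Its coefficients have absolute sum at most $\|F\|_\infty\prod_v9^{D_v}$. Here $C$ is universal.*

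*Proof.* Jackson's operator of degree $D$, after the substitution $z=\cos t$, maps continuous functions linearly to polynomials of degree at most $D$. It does not increase the supremum norm, and it moves a 1-Lipschitz function by at most $C/D$ (DeVore and Lorentz 1993, Ch. 7). Apply it in each coordinate. The errors add, and $\|P\|_\infty\le\|F\|_\infty$.

Expand $P$ in products of Chebyshev polynomials. By orthogonality, a coefficient with $k$ nonzero indices is at most $2^k\|F\|_\infty$ in absolute value. The recurrence $T_{r+1}=2zT_r-T_{r-1}$ shows that $T_r$ has absolute coefficient sum at most $3^r$. The claim follows from $1+2\sum_{r=1}^D3^r\le9^D$. ∎

**Lemma 9.** *Let $W_1,\dots,W_N$ be independent with $\mathbb EW_i^2\le\rho^2$. Independently, put each $i$ in $E$ with probability $q$. For $\gamma>0$, the estimate*
$$q^{-1}\sum_{i\in E}W_i\,\mathbf 1\{|W_i|\le\rho^2/\gamma\}$$
*is within $2\gamma N$ of $\sum_i\mathbb EW_i$, except with probability at most $2\exp(-qN\gamma^2/(4\rho^2))$.*

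*Proof.* Truncation changes each mean by at most $\gamma$. Each target's contribution has variance at most $\rho^2/q$ and magnitude at most $\rho^2/(q\gamma)$. Apply Bernstein's inequality with deviation $\gamma N$. ∎

**Lemma 10.** *The samples of a phase yield estimates with $|\hat V(\Psi)-V(\Psi)|\le C_1\epsilon N$ for all active $\Psi$, except with conditional probability at most $N^{-6}$.*

*Proof.* **Removing the budget.** Fix an active $\Psi=(\psi_1,\dots,\psi_J)$, and set
$$v_i=(\mu_i(\psi_j))_{j\le J},\qquad g_\lambda(v)=\max\big\{0,\max_j(v(j)-\lambda\psi_j)\big\}.$$
Relax the choice of a plan so that each target receives a mixture of levels. A basic optimal solution of this linear program has at most $N+1$ nonzero variables, so it splits at most one target. Dropping that target loses at most 1. By duality,
$$V(\Psi)\le\min_{\lambda\in[0,1]}\Big\{\lambda B+\sum_ig_\lambda(v_i)\Big\}\le V(\Psi)+1.\tag{5}$$
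Here $\lambda\le1$ suffices because $g_1(v_i)=0$. The expression in braces is $N$-Lipschitz in $\lambda$, and $1\le\epsilon N$. It is thus enough to estimate $\sum_ig_\lambda(v_i)$ within $O(J\epsilon N)$ for each $\lambda\in\{0,\epsilon,\dots,1\}$. We define $\hat V(\Psi)$ by substituting these estimates into (5) and minimizing over this grid. Fix such a $\lambda$ and write $g=g_\lambda$, which is 1-Lipschitz in the maximum norm.

**Coarse terms.** Imagine that every session's samples are drawn in advance for all targets, independently of the marks, and revealed only for the panel. Let $\bar\mu_{i,r}(y)$ be the sample mean of target $i$ in the coarse session $(y,E_r,4^r)$. By Hoeffding's inequality and a union bound, except with probability at most $N^{-7}$,
$$|\bar\mu_{i,r}(y)-\mu_i(y)|\le2^{-r}\sqrt\Gamma\quad\text{for all }i,r\text{ and }y\in A_0.\tag{6}$$
Condition on coarse samples satisfying (6). Put $v_{i,r}=(\bar\mu_{i,r}(\pi_0\psi_j))_j$ and $v_{i,-1}=0$. Then
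$$g(v_i)=\sum_{r=0}^R\big[g(v_{i,r})-g(v_{i,r-1})\big]+\big[g(v_i)-g(v_{i,R})\big].\tag{7}$$
The $r$-th bracket has magnitude at most $3\cdot2^{-r}\sqrt\Gamma$. It is observed for $i\in E_r$, since the panels are nested. If $q_r=1$, its sum over $i$ is known exactly. Otherwise we apply Lemma 9 with $\gamma=\epsilon/(R+1)$, which fails with probability at most
$$2\exp\big(-N^{a/2}/(36\Gamma(R+1)^2)\big).$$
The total error from these brackets is at most $2\epsilon N$.

**The remainder.** Fix $i$ and define
$$u_{j,0}=\frac{\mu_i(\pi_0\psi_j)-\bar\mu_{i,R}(\pi_0\psi_j)}{4h_0},\qquad u_{j,s}=\frac{\mu_i(\pi_s\psi_j)-\mu_i(\pi_{s-1}\psi_j)}{4h_s}\quad(s\ge1).$$
These numbers lie in $[-1,1]$, by (6) and Lipschitz-continuity. On $[-1,1]^{J(S+1)}$, let
$$F(z)=g\Big(v_{i,R}+\big(\textstyle\sum_s4h_sz_{j,s}\big)_j\Big)-g(v_{i,R}).$$
The policy knows $F$ when $i\in E_R$. Since $|\psi_j-\pi_S\psi_j|\le\epsilon$, the value $F(u)$ is within $\epsilon$ of the last bracket in (7). Moreover, $\|F\|_\infty\le6h_0$, and $F$ is $4h_s$-Lipschitz in $z_{j,s}$. Lemma 8, with degree $D_s$ in $z_{j,s}$, gives a polynomial $P$ with
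$$\|P-F\|_\infty=O\Big(J\sum_s\epsilon\,2^{-\min(s,S-s)}\Big)=O(J\epsilon).$$

Split each fine session at scale $s$ into $JD_s$ batches of size $b_s$, and reserve $D_s$ batches for each $j$. Substituting batch means for $\mu_i$ in the definition of $u_{j,s}$ gives $D_s$ unbiased estimates of it. All these estimates are independent, including across $j$ and $s$. Since $b_sh_s^2\ge512^{-s}$, each has second moment at most
$$1+\frac1{32b_sh_s^2}\le\big(32^{s+1}\big)^2.$$
In each monomial of $P$, replace $z_{j,s}^r$ by the product of the first $r$ estimates of $u_{j,s}$. Call the result $W_i$. Then $\mathbb EW_i=P(u)$. The triangle inequality in $L_2$, together with $\sum_s(s+1)D_s\le4\ell$, gives
$$\|W_i\|_2\le6h_0\prod_{j,s}\big(9\cdot32^{s+1}\big)^{D_s}\le6h_0e^{24J\ell}\le6\ell\epsilon N^{a/8}.$$
The $W_i$ are independent. Since $4^R\le4\Gamma/h_0^2$ and $\ell^2\ge4\Gamma$ for large $N$, we have $q_RN\ge N^{a/2}$. Lemma 9 with $\gamma=\epsilon$ now estimates $\sum_i\mathbb EW_i$ within $2\epsilon N$. It fails with probability at most $2\exp(-N^{a/4}/(144\ell^2))$.

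A union bound over the brackets and the at most $N^{J+1}$ pairs $(\Psi,\lambda)$ completes the proof. ∎

*Proof of Theorem 3.* Every round uses at most $J$ levels and so has nonnegative regret. We may therefore bound the regret of the full schedule, even if it runs past round $T$.

Some estimate fails with probability at most $N^{-5}$, which contributes at most $NT\cdot N^{-5}\le1$. Rounding levels down shows that the best candidate menu has value at least $\mathrm{OPT}_J-N\epsilon_*$. Until a failure, that menu survives, and all menus active after phase $\epsilon$ have value at least $\mathrm{OPT}_J-C\epsilon N$. We sum the three terms of Lemma 7 and then add the final stage.

**Learning within sessions.** In phase $\epsilon$, the two bounds on $D_s$ give
$$\frac{\sqrt{D_sb_s}}{h_s}\le\frac{8^{(S-s)/2}+8^{-s}\sqrt\ell/h_0}{h_s}=\frac{2^{-(S-s)/2}}\epsilon+\frac{2^{-s}\sqrt\ell}{h_0^2}.$$
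The coarse sessions have $\sum\sqrt n\le2^{R+1}/h_0\le C\sqrt\ell/h_0^2$. Over all sessions of the phase,
$$\sum\sqrt n\le C\big(\epsilon^{-1}+\ell^{-3/2}\epsilon^{-2}\big).\tag{8}$$
Summing over phases, the terms $CN\sqrt n$ total at most
$$CN\big(T^{1/3}\ell^{1/2}+T^{2/3}\ell^{-1/2}\big)\le CNT^{2/3}\ell^{-1/2}.$$

**Suboptimal menus.** Every session has $n\le C\ell/h_0^2=C/(\ell\epsilon^2)$. After the first phase, $\gamma\le C\epsilon N$, so $n\gamma\le CN\sqrt n$ and the previous bound applies. In the first phase, $\gamma\le N$ and $n\le C\ell$. By (8), the cost there is at most $CN\ell^{3/2}\le CNT^{2/3}\ell^{-1/2}$.

**Panels.** Fine sessions have $n\le J4^R$, so every session has $\mathbb E[n|E|]\le JN^{a/2}\epsilon^{-2}$. A phase has at most $(R+1)/h_0+2\sum_s1/h_s\le C/\epsilon$ sessions. By (2), the total cost is at most
$$CN^{a/2}\epsilon_*^{-3}\le CN^{a/2}T\ell^{3/2}\le CN^{1-a/2}T^{2/3}\ell^{3/2}\le CNT^{2/3}\ell^{-1/2}.$$

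**Final stage.** By (1), this costs at most $C\epsilon_*NT+CN\sqrt T\le CNT^{2/3}\ell^{-1/2}$.

Since $\ell=\Theta(\log N)$, the theorem follows. ∎

## C Proof of Theorem 5

For $J\le2\sqrt{\log N}$, the claim follows from Theorem 2. Otherwise set
$$d=\lceil\sqrt{\log_2N}\,\rceil,\quad w=\lfloor J/d\rfloor,\quad q=1-2^{-1/w},\quad\eta=\frac{2^{-d}}{30},\quad K=\lceil T^{1/3}/\eta\rceil.$$
For large $N$ we have $w\ge1$, $dw\le J\le2dw$, $q\le1/w$, and $2d\le K\le N$. Also $\eta K\ge T^{1/3}\ge\max(J,\log N)$.

**Construction.** Give $m=\lfloor N/4\rfloor$ targets the perturbations $f_i=M\sum_k\theta_{ik}\phi_k$, with $\theta_i\in\{0,1\}^K$. Under the reference law $\mathbb P_0$, all entries are independent Bernoulli$(q)$ variables.

Let $\mathbf S=(S_1,\dots,S_d)$ be a uniformly random tuple of disjoint $w$-subsets of $[K]$. Put $\chi_l(\theta)=1$ if $\theta$ vanishes on $S_l$, and $\chi_l(\theta)=-1$ otherwise. Under $\mathbb P_0$ these are independent uniform signs. Under the planted law $\mathbb P_{\mathbf S}$, the vectors $\theta_i$ are independent, each with density $1-\prod_l\chi_l$ relative to its reference law.

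**Regret.** Let $Y(O)$ count the targets whose $\theta_i$ vanishes on $O\subseteq[K]$. Under the planted law, $Y(\bigcup_lS_l)=0$, so $\mathrm{OPT}_J\ge B/2+mM-1/2$. With $O_t$ as in Appendix A, (3) shows that round $t$ has regret at least $MY(O_t)-1/2$.

For $|O|\le J$, conditioning the reference law on $\theta_i|_O=0$ gives
$$\mathbb P_{\mathbf S}(\theta_i|_O=0)=2^{-|O|/w}\Big(1-\prod_l\big(2^{|O\cap S_l|/w}-1\big)\Big)\ge4^{-d}\Big(1-\frac{|O\cap S_1|}w\Big).$$
Here we used $0\le2^x-1\le x$ on $[0,1]$. By Hoeffding's inequality,
$$Y(O)\ge m4^{-d}\Big(\frac34-\frac{|O\cap S_1|}w\Big)\quad\text{for all }|O|\le J,$$
except with probability at most $(K+1)^J\exp(-m16^{-d}/8)$. This probability is $o(1)$, because $J\le N^{1-a}$ and $16^d=N^{o(1)}$.

Let $X=\frac1{Tw}\sum_t|O_t\cap S_1|\in[0,1]$. Averaged over $\mathbf S$ and the planted law, the regret is at least
$$TMm4^{-d}\big(3/4-o(1)-\mathbb EX\big)-T/2.\tag{9}$$
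Under the reference law, $\mathbf S$ is independent of the play, so $\mathbb E_0X\le J/K\le\eta$. It remains to compare the two laws.

**What the policy can learn.** Now let each pair $(i,k)$ use one coin per patrol of target $i$ in $I_k$. Put $n_0=\lfloor(\eta K)^2\rfloor$. A coin of mean $4M$ has KL divergence at most $(4M)^2$ from a fair coin. By Pinsker's inequality, the laws of the first $n_0$ coins for $\theta_{ik}=0$ and $\theta_{ik}=1$ are within total variation distance $\eta$. They can therefore be written as $(1-\eta)Q+\eta Q_0$ and $(1-\eta)Q+\eta Q_1$.

Consequently, the policy can be run by a simulator that sees only some entries of $\theta$:

1. Each entry is revealed at the outset, independently with probability $\eta$. Its first $n_0$ coins are drawn from $Q_{\theta_{ik}}$ if it is revealed, and from $Q$ otherwise.
2. An entry is also revealed when its pair needs more than $n_0$ coins. The simulator then generates the later coins itself.

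The second rule reveals at most $T/(\eta K)^2\le\eta K$ entries per target. By a Chernoff bound, the first reveals more than $6\eta K$ with probability at most $2^{-6\eta K}\le N^{-4}$. Let $\mathcal E$ be the event that no target has more than $7\eta K$ revealed entries, so $\mathbb P_0(\mathcal E)\ge1-N^{-3}$.

**Comparing the laws.** Under $\mathbb P_0$, given the simulator's full record, the unrevealed entries remain independent Bernoulli$(q)$ variables. For fixed $\mathbf S$, the likelihood ratio of the record is therefore
$$\Lambda=\prod_i\Big(1-\prod_lu_{il}\Big),\qquad u_{il}=\mathbb E_0[\chi_l(\theta_i)\mid\text{record}].$$
In particular, $(1-\Lambda)^+\le\sum_i\prod_l|u_{il}|$.

If a one was revealed in $S_l$, then $u_{il}=-1$. If exactly $r$ zeros and no ones were revealed there, then $u_{il}=2^{r/w}-1\le r/w$. Give an entry the weight $c_{ik}=1$ if it is a revealed one, $1/w$ if it is a revealed zero, and $0$ otherwise. Then $|u_{il}|\le\sum_{k\in S_l}c_{ik}$. For distinct $k_1,\dots,k_d$, the probability that $k_l\in S_l$ for every $l$ is at most $(2w/K)^d$. Hence
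$$\mathbb E_{\mathbf S}\prod_l|u_{il}|\le\Big(\frac{2w}K\sum_kc_{ik}\Big)^d.$$

Let $Z_i$ count the ones among the first $\lfloor7\eta K\rfloor$ revealed entries of target $i$. On $\mathcal E$ we have $w\sum_kc_{ik}\le7\eta K+wZ_i$. Under $\mathbb P_0$, $Z_i$ is dominated by a binomial variable of mean $\kappa\le7\eta K/w$. Such a variable has $d$-th moment at most $(\kappa+d)^d$: on expanding the power, each successive index either repeats an earlier one or contributes a factor $q$. Therefore
$$\|7\eta K+wZ_i\|_d\le14\eta K+wd\le15\eta K.$$
The total variation distance between the two joint laws of $\mathbf S$ and the record is thus
$$\mathbb E_0\mathbb E_{\mathbf S}(1-\Lambda)^+\le N^{-3}+m(30\eta)^d=N^{-3}+m2^{-d^2}\le N^{-3}+\tfrac14.$$

It follows that $\mathbb EX\le1/4+o(1)$. Since $M\ge\eta T^{-1/3}/16$, the quantity (9) is at least $c''NT^{2/3}8^{-d}-T/2$ for a universal $c''>0$. Finally, $8^{-d}\ge\frac18e^{-2.5\sqrt{\log N}}$ and $T\le N^{1-a}T^{2/3}$, which gives the claim for large $N$. ∎
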